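# Joint Limits of Sampled Scenario Trees for Multi-stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study scenario trees built from $k$ independent paths as tree and sample grow together. The programs are linear, with relatively complete recourse and locally bounded solutions. Suppose that the $L_r$-error vanishes and that the nodes use only $o(k)$ bits of future data. Then $o(k)$ inner nodes suffice for almost sure convergence of optimal values. If the last stage is almost surely not determined by the past, this node bound is also necessary, already for one newsvendor model. For cubic grids and processes with a density we identify the limits in all regimes: they are values of programs in which a Poisson list of candidate futures is disclosed. For processes with a density and a moment of order above $r$, we also find the exact tolerance threshold of forward tree construction by scenario reduction.

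## 1 Introduction

A multi-stage stochastic program is usually solved after its input process $\xi$ has been replaced by a scenario tree. Often the tree must be made by bundling $k$ independent sample paths into nodes. Coarse bundling distorts the paths. Fine bundling leaves few paths in each node, so that the tree discloses part of the future.

Heitsch and Römisch (2011, theorem 3) bundle along fixed partitions, indexed by $n$, and prove for the optimal values that
$$\lim_{n\to\infty}\ \lim_{k\to\infty}v(\xi^{(n,k)})=v(\xi)\quad\text{almost surely.}\tag{1}$$
They point out that the order of the limits matters. Their theorem leaves open what happens when $n$ and $k$ grow together. Nor does it cover the method they use in practice, which computes the partitions from the sample. Later work mostly uses the nested distance (Pflug 2009; Pflug and Pichler 2012):

- Pflug and Pichler (2016) show that unbundled paths fail to converge in general, and that kernel smoothing repairs this for regular densities.
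- Backhoff et al. (2022) and Acciaio and Hou (2024) prove almost sure convergence for compactly supported and for integrable distributions, respectively. They use fixed grids whose mesh is a prescribed power of $k$, and also give rates for Lipschitz kernels. Mirmominov and Wiesel (2025) treat dependent samples.
- Kirui et al. (2020) cluster the paths stage by stage and ask for a sample size far above a power of the number of nodes.

The grid results are the closest to ours. We go beyond them and beyond (1) in three directions.

Theorem 1 treats data-dependent trees with vanishing error, which may even look into the future to a limited extent. It shows that $o(k)$ inner nodes are sufficient for convergence, and necessary if the last stage is nondegenerate.

Theorem 2 computes the limit for fixed partitions even when convergence to $v(\xi)$ fails. It assumes convergent expected cell counts and nonatomic intermediate transitions. For densities and cubic grids, the limits fill the interval between the two-stage relaxation and $v(\xi)$.

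Theorem 3 concerns the forward construction of Heitsch and Römisch (2009; 2011, algorithm 4) with tolerances $\varepsilon_t\to0$. Under an additional moment condition it converges if $k\prod_{t=2}^{T-1}\varepsilon_t^d\to\infty$. For processes with a density it converges only then.

We do not prove rates, and we do not treat the construction that runs backward in time.

To state the model, let $T\ge3$ and $1\le r<\infty$. Let $\xi=(\xi_t)_{t=1}^T\in L_r$ be an $\mathbb R^d$-valued process with law $P$ and deterministic $\xi_1$. Let $\Xi_t$ be a closed set containing the support of $\xi_t$, with $\Xi_1=\{\xi_1\}$, and put $\Xi=\times_t\Xi_t$. For a path $y$ we write $y_{[t]}=(y_1,\dots,y_t)$ and $|y|^r=\sum_t|y_t|^r$, with Euclidean norms at each stage.

An *input* $(\zeta,\mathcal H)$ is a $\Xi$-valued process $\zeta\in L_r$, adapted to a filtration $\mathcal H$ with trivial $\mathcal H_1$. We omit $\mathcal H$ if it is generated by $\zeta$. The optimal value is
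$$v(\zeta,\mathcal H)=\inf\Big\{\mathbb E\sum_{t=1}^T\langle b_t(\zeta_t),x_t\rangle:\ x_t\in L_{r'}(\mathcal H_t),\ x_t\in\mathcal X_t(x_{t-1};\zeta_t)\text{ a.s.}\Big\},\tag{2}$$
where $x_0=0$ and
$$\mathcal X_t(x_{t-1};y_t)=\{x_t\in X_t:A_{t,0}x_t+A_{t,1}(y_t)x_{t-1}=h_t(y_t)\}.$$
The sets $X_t$ are polyhedral, and $b_t$, $h_t$, $A_{t,1}$ are affine.

## 2 Stability of Optimal Values

We impose the following conditions on (2).

**(B1)** One of four cases applies:

- (a) only costs are random, and $r'=r/(r-1)$;
- (b) only right-hand sides are random, and $r'=r$;
- (c) only costs and right-hand sides are random, and $r=r'=2$;
- (d) all $X_t$ are bounded and $r'=\infty$, while $b_t,h_t,A_{t,1}$ may all be random.

**(B2)** If $y\in\Xi$ and $x_s\in\mathcal X_s(x_{s-1};y_s)$ for all $s<t$, then $\mathcal X_t(x_{t-1};y_t)\neq\emptyset$.

**(B3)** There are $\delta,c>0$ with the following property. For every finitely valued input $\zeta$ whose law has $r$-Wasserstein distance less than $\delta$ from $P$, program (2) has a solution with $\|x\|_{r'}\le c$.

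These conditions follow from those used for (1). Heitsch and Römisch work in cases (a)–(c). For all $\tilde\xi$ in an $L_r$-ball around $\xi$, they assume that feasible decisions can be continued to the next stage, that optimal values are finite, and that nearly optimal decisions are uniformly bounded in $L_{r'}$. As their proof changes the probability space, we read this on a space carrying a uniform variable independent of $\xi$.

Every finitely supported law near $P$ is then realized in the ball, which gives (B3). For (B2), take a finitely valued $\tilde\xi$ in the ball that equals $y$ on an event of small positive probability and has $\tilde\xi_2\ne y_2$ elsewhere. Continue $x_1$ up to stage $t-1$, overwrite the decisions on that event by the given ones, and continue once more.

A coupling of two inputs $(\zeta,\mathcal H)$ and $(\tilde\zeta,\tilde{\mathcal H})$ is *bicausal* if, for all $t$, the fields $\tilde{\mathcal H}_t$ and $\mathcal H_T$ are independent given $\mathcal H_t$, and likewise with the roles exchanged. The *nested distance* $\mathbf d_r$ is the infimum of $\|\zeta-\tilde\zeta\|_r$ over such couplings. The next proof combines the projection argument of Heitsch et al. (2006) with the coupling argument of Pflug and Pichler (2012).

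**Proposition 1** *Assume (B1)–(B3). Let $(\zeta,\mathcal H)$ be an input with law $P$, and let finitely valued inputs $\zeta^k$ converge to it in $\mathbf d_r$. Then $v(\zeta^k)\to v(\zeta,\mathcal H)$, and the limit is finite.*

*Proof* Choose bicausal couplings with $\sigma_k=\|\zeta^k-\zeta\|_r\to0$. Write $(\eta,\mathcal E)$ and $(\tilde\eta,\tilde{\mathcal E})$ for the two inputs, in either order. Let $x$ be feasible for $\eta$, with $\|x\|_{r'}$ bounded in $k$.

The variable $\bar x_t=\mathbb E[x_t|\tilde{\mathcal E}_T]$ lies in $X_t$ and is $\tilde{\mathcal E}_t$-measurable by bicausality. It violates the equation for $\tilde\eta$ by
$$\mathrm{res}_t=\mathbb E\big[h_t(\eta_t)-h_t(\tilde\eta_t)+(A_{t,1}(\tilde\eta_t)-A_{t,1}(\eta_t))x_{t-1}\,\big|\,\tilde{\mathcal E}_T\big].$$
Put $\tilde x_1=x_1$, and let $\tilde x_t$ be the projection of $\bar x_t$ onto $\mathcal X_t(\tilde x_{t-1};\tilde\eta_t)$. This set is nonempty by (B2). By Hoffman (1952), the distance to a nonempty polyhedron is at most the constraint violation times a constant that depends only on the constraint matrix. Hence
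$$|\tilde x_t-\bar x_t|\le L\big(|\mathrm{res}_t|+|A_{t,1}(\tilde\eta_t)|\,|\tilde x_{t-1}-\bar x_{t-1}|\big).$$
In case (a) this gives $\tilde x=\bar x$. In cases (b) and (c) it gives $\|\tilde x-\bar x\|_r=O(\sigma_k)$. In case (d), $\tilde x-\bar x$ is bounded and tends to zero in probability, while $|\tilde\eta|$ is uniformly integrable. In each case $\tilde x$ is feasible, and its cost differs from that of $x$ by
$$\sum_t\mathbb E\langle b_t(\tilde\eta_t),\tilde x_t-\bar x_t\rangle+\sum_t\mathbb E\langle b_t(\tilde\eta_t)-b_t(\eta_t),x_t\rangle\longrightarrow0 .$$

Taking $\eta=\zeta^k$ and the solutions from (B3) gives $v(\zeta,\mathcal H)\le\liminf v(\zeta^k)$. Taking $\eta=\zeta$ and any fixed feasible $x$ gives $\limsup v(\zeta^k)\le v(\zeta,\mathcal H)$. The values $v(\zeta^k)$ are bounded for large $k$ by (B3). □

To verify convergence in $\mathbf d_r$ we use a compact version of the nested distributions of Pflug (2009). The map $\iota(y)=y/(1+|y|)$ embeds $\mathbb R^d$ into the closed unit ball $B$. Define
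$$Z_T=B,\qquad Z_t=B\times\mathcal P(Z_{t+1}),$$
where $\mathcal P$ denotes probability measures. The metric $\rho_T$ is Euclidean, and $\rho_t$ is the sum of the Euclidean distance and the 1-Wasserstein distance $W$ on $\mathcal P(Z_{t+1})$. All $Z_t$ are compact. The *states* of an input are
$$z_T=\iota(\zeta_T),\qquad z_t=\big(\iota(\zeta_t),\ \mathrm{Law}(z_{t+1}|\mathcal H_t)\big).$$

By Bartl et al. (2021, sections 3.1–3.2), $\rho_1(z_1,\tilde z_1)$ is the infimum of $\mathbb E\sum_t|\iota(\zeta_t)-\iota(\tilde\zeta_t)|$ over bicausal couplings. Since $\iota$ is a homeomorphism onto the open ball, convergence of first states yields bicausal couplings with convergence in probability. Therefore
$$\rho_1(z_1^k,z_1)\to0\ \text{ and }\ (|\zeta^k|^r)\text{ uniformly integrable}\quad\Longrightarrow\quad\mathbf d_r(\zeta^k,(\zeta,\mathcal H))\to0.\tag{3}$$

We write $\mu\phi=\int\phi\,d\mu$. By Kantorovich duality and the Arzelà–Ascoli theorem, for each $m\in\mathbb N$ there is a finite set $\Phi_{t,m}$ of 1-Lipschitz functions on $Z_{t+1}$, bounded by its diameter, such that
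$$W(\mu,\nu)\le\frac1m+\sum_{\phi\in\Phi_{t,m}}|\mu\phi-\nu\phi|\qquad(\mu,\nu\in\mathcal P(Z_{t+1})).\tag{4}$$

## 3 Sample Trees and Their Limits

Let $\xi^1,\xi^2,\dots$ be independent paths with law $P$. A *sample tree* of size $k$ is any array $\hat\xi=(\hat\xi^1,\dots,\hat\xi^k)\in\Xi^k$. We view it as an input on $I=\{1,\dots,k\}$ with uniform probabilities.

The *node* of $i$ at stage $t$ is $C_t(i)=\{j:\hat\xi^j_{[t]}=\hat\xi^i_{[t]}\}$. These nodes form a partition $\mathcal C_t$ of $I$. We set
$$N_t=|\mathcal C_t|,\qquad \mathrm{err}=\Big(\frac1k\sum_{i}|\hat\xi^i-\xi^i|^r\Big)^{1/r}.$$
The states of the tree are $\hat z_T^i=\iota(\hat\xi_T^i)$ and
$$\hat z^i_t=\big(\iota(\hat\xi^i_t),\hat K_t(C_t(i))\big),\qquad\hat K_t(C)=\frac1{|C|}\sum_{j\in C}\delta_{\hat z^j_{t+1}}.$$

We use two inequalities for a bounded function $F$ of $k$ independent variables (Boucheron et al. 2013, theorems 6.2 and 3.1). If changing one variable changes $F$ by at most $c$, then
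$$\mathbb P(|F-\mathbb EF|>u)\le2\exp(-2u^2/(kc^2)).\tag{5}$$
If $F_i$ is any bounded function of all variables except the $i$th, then
$$\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2.\tag{6}$$

### 3.1 Data-Dependent Partitions

Let $\mathcal G_t$ be generated by $\xi^1_{[t]},\dots,\xi^k_{[t]}$ and possibly an independent random seed. A *code* assigns to every $k$, every $t<T$ and every partition $\mathcal C$ of $I$ a $\mathcal G_t$-measurable length $\ell_t(\mathcal C)\in[0,\infty]$, with
$$\sum_{\mathcal C}e^{-\ell_t(\mathcal C)}\le1,\qquad\ell_1(\{I\})=0.$$
The *look-ahead* of a tree is $\ell=\max_{t<T}\ell_t(\mathcal C_t)$. It measures the information needed to describe the nodes when the past is known.

Suppose that a rule produces one tree for each $k$, and that each $\mathcal C_t$ is $\mathcal G_t$-measurable. Then $\ell=0$ for the code that gives all other partitions infinite length. This includes fixed partitions and stage-wise clustering.

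**Proposition 2** *Let $\varphi$ be a Borel function of $\xi_{[t]}$ with values in a Polish space $(Z,\rho)$, such that $\mathbb E\rho(\varphi,z_0)<\infty$ for some $z_0$. Put $\varphi^i=\varphi(\xi^i_{[t]})$. With probability one, every sequence of sample trees with $k\to\infty$ and $\mathrm{err}\to0$ satisfies*
$$\frac1k\sum_{C\in\mathcal C_t}\frac1{|C|}\sum_{i,j\in C}\rho(\varphi^i,\varphi^j)\to0.$$

*Proof* By Lusin's theorem, $\varphi$ is uniformly continuous on compact sets $G_m$ of probability at least $1-1/m$. Fix a sample for which the strong law holds for all the functions $1_{G_m}$ and $\rho(\varphi,z_0)1_{\{\rho(\varphi,z_0)>m\}}$.

Draw $i$ uniformly from $I$, and then $j$ uniformly from $C_t(i)$. The index $j$ is also uniform on $I$, and $|\xi^i_{[t]}-\xi^j_{[t]}|$ has mean at most $2\,\mathrm{err}$. Both histories lie in $G_m$ with probability at least $1-2/m-o(1)$. Hence $\rho(\varphi^i,\varphi^j)\to0$ in probability. These variables are uniformly integrable by the choice of the sample, so their means tend to zero. □

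**Proposition 3** *Fix a code and $t<T$. For each $k$ and each partition $\mathcal C$ of $I$, let $\Gamma_{\mathcal C}$ be a bounded Borel function of the first $k$ paths. Suppose that it changes by at most $c$ if one path is changed after stage $t$. Then, with probability one, for all large $k$ and all $\mathcal C$,*
$$|\Gamma_{\mathcal C}-\mathbb E[\Gamma_{\mathcal C}|\mathcal G_t]|\le c\sqrt{k(\ell_t(\mathcal C)+\log k)}.$$

*Proof* Given $\mathcal G_t$, the futures of the paths are independent. By (5), the inequality fails for $\mathcal C$ with conditional probability at most $2e^{-\ell_t(\mathcal C)}k^{-2}$. Sum over $\mathcal C$ and apply the Borel–Cantelli lemma. □

Controlling data-dependent partitions by their complexity is a classical idea in statistics (Lugosi and Nobel 1996). Here only the dependence on future data is counted.

### 3.2 Convergence to the Original Program

One model will serve as a test for all others. It is the newsvendor problem
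$$w(\zeta)=\inf\big\{\mathbb E|\zeta_T-x|_1:\ x\text{ is a measurable function of }\zeta_{[T-1]}\big\},$$
where $|\cdot|_1$ is the sum norm. Splitting $\zeta_T-x$ into positive and negative parts puts it into case (b) of (B1), and (B2) is clear. Coordinatewise conditional medians are optimal and have $L_r$-norm $O(\|\zeta_T\|_r)$, so (B3) holds.

Our converse statements use the following nondegeneracy condition.

**(N)** Almost surely, the conditional law of $\xi_T$ given $\xi_{[T-1]}$ is not a point mass.

**Theorem 1** *Fix a code. With probability one, the implications (i)⇒(ii)⇒(iii)⇒(iv) below hold for every sequence of sample trees with $k\to\infty$, $\mathrm{err}\to0$ and $\ell/k\to0$. Under (N), the four statements are equivalent for every such sequence.*

*(i) $N_{T-1}/k\to0$.*

*(ii) $\mathbf d_r(\hat\xi,\xi)\to0$.*

*(iii) $v(\hat\xi)\to v(\xi)$ for every program satisfying (B1)–(B3).*

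*(iv) $w(\hat\xi)\to w(\xi)$.*

*Proof* We apply the strong law and Propositions 2 and 3 only countably often, to functions chosen independently of the trees. So one null set serves all sequences.

(i)⇒(ii). The states of $\xi$ are Borel functions of its history. Let $z^i_t$ be their values at $\xi^i$, and write $z_t^i=(\iota(\xi^i_t),K^i_t)$ for $t<T$. We show by backward induction that
$$\alpha_t=\frac1k\sum_i\rho_t(\hat z^i_t,z^i_t)\to0.$$
For $t=T$, and for the first component of every state, this follows from $\mathrm{err}\to0$.

Let $t<T$. For $i\in C\in\mathcal C_t$, the triangle inequality and the convexity of $W$ give
$$W(\hat K_t(C),K^i_t)\le\frac1{|C|}\sum_{j\in C}\rho_{t+1}(\hat z^j_{t+1},z^j_{t+1})+W\Big(\frac1{|C|}\sum_{j\in C}\delta_{z^j_{t+1}},\frac1{|C|}\sum_{j\in C}K^j_t\Big)+\frac1{|C|}\sum_{j\in C}W(K^j_t,K^i_t).$$
Average over $i\in I$. The first term gives $\alpha_{t+1}$, and the third tends to zero by Proposition 2. By (4), the second gives at most $1/m+k^{-1}\sum_{\phi\in\Phi_{t,m}}\Gamma^\phi_{\mathcal C_t}$, where
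$$\Gamma^\phi_{\mathcal C}=\sum_{C\in\mathcal C}\Big|\sum_{j\in C}\big(\phi(z^j_{t+1})-K^j_t\phi\big)\Big|.$$

Given $\mathcal G_t$, the inner summands are independent and centered, and each ranges over an interval of length at most $c=\operatorname{diam}Z_{t+1}$. For a fixed partition, therefore,
$$\mathbb E[\Gamma^\phi_{\mathcal C}|\mathcal G_t]\le c\sum_{C\in\mathcal C}\sqrt{|C|}\le c\sqrt{k|\mathcal C|}.$$
Since $N_t\le N_{T-1}$, Proposition 3 yields
$$\frac1k\Gamma^\phi_{\mathcal C_t}\le c\sqrt{N_{T-1}/k}+c\sqrt{(\ell+\log k)/k}\to0.$$
As $m$ is arbitrary, $\alpha_t\to0$. The variables $|\hat\xi|^r$ are uniformly integrable by the strong law and $\mathrm{err}\to0$. Now (3) gives (ii).

(ii)⇒(iii) is Proposition 1, and (iv) is a special case of (iii).

(iv)⇒(i). Assume (N), and suppose that $N_{T-1}\ge\beta k$ along a subsequence, with $\beta>0$. Put $M=\lceil2/\beta\rceil$. At least $\beta k/2$ nodes of stage $T-1$ have at most $M$ members.

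Let $\mu(\xi_{[T-1]})$ be a Borel coordinatewise conditional median of $\xi_T$, and put $Y=\xi_T-\mu$. Then $w(\xi)=\mathbb E|Y|_1$. By (N), there is a Borel function $u(\xi_{[T-1]})$, with values among the $2d$ signed coordinate vectors, such that $\mathbb P(\langle u,Y\rangle>0\,|\,\xi_{[T-1]})>0$ almost surely. Choose a rational $\gamma\in(0,1)$ for which the set
$$G=\{y:\ \mathbb P(\langle u,Y\rangle\ge\gamma\,|\,\xi_{[T-1]}=y)\ge\gamma\}$$
has probability greater than $1-\beta/8$.

Call a node *regular* if it has at most $M$ members, all their histories lie in $G$, and $u$ is constant on it. Proposition 2, with the discrete metric, shows that $u$ is nonconstant on only $o(k)$ nodes of size at most $M$. Together with the strong law, this leaves at least $\beta k/4$ regular nodes for large $k$.

Call a regular node *one-sided* if $\langle u,Y^i\rangle\ge\gamma$ for all its members. Given $\mathcal G_{T-1}$, a fixed regular node is one-sided with probability at least $\gamma^M$. Apply Proposition 3, with $c=1$, to the number of one-sided nodes. It shows that there are at least $\gamma^M\beta k/4-o(k)$ of them.

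At each node choose as decision the average of the medians $\mu^i$ of its members, and add $\gamma u$ if the node is one-sided. For each member of a one-sided node, $|Y^i-\gamma u|_1=|Y^i|_1-\gamma$. Using $\mathrm{err}\to0$ and Proposition 2 for $\mu$, we obtain
$$w(\hat\xi)\le\frac1k\sum_i|Y^i|_1-\frac{\beta\gamma^{M+1}}4+o(1)=w(\xi)-\frac{\beta\gamma^{M+1}}4+o(1).$$
Hence (iv) fails. □

Theorem 1 contains (1). The trees in (1) have the form $\hat\xi^i=q^n(\xi^i)$, where $q^n$ is finitely valued and $q_t^n(y)$ depends only on $y_{[t]}$. Conditions (C3) and (14.16) of Heitsch and Römisch (2011) give $|q^n(y)|\le c(1+|y|)$ and $q^n(y)\to y$ uniformly on bounded sets, outside a $P$-null set. Thus $\mathrm{err}\to0$ almost surely as $n,k\to\infty$.

Giving the $n$th partition the weight $1/(n(n+1))$ defines a code with $\ell\le2\log(n+1)$. So the values converge whenever $(N_{T-1}+\log n)/k\to0$. The inner limit in (1) exists for large $n$, by Theorem 1 applied to $q^n(\xi)$, and (1) follows. We need neither refining partitions, nor null cell boundaries, nor their filtration inequality (14.21). Case (d) also admits random technology matrices.

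### 3.3 Limits with Few Paths per Node

We now determine what replaces $v(\xi)$ when the nodes stay small. Let $k$ run through an infinite subset of $\mathbb N$. Let $q^k:\Xi\to\Xi$ be deterministic, countably valued Borel maps such that $q_t^k(y)$ depends only on $y_{[t]}$ and
$$q^k(y)\to y,\qquad|q^k(y)|\le c(1+|y|)\qquad\text{for }P\text{-almost all }y.\tag{7}$$
We consider the trees $\hat\xi^i=q^k(\xi^i)$. The cell of $y$ at stage $t$ and its expected number of paths are
$$D^k_t(y)=\{y':q^k_{[t]}(y')=q^k_{[t]}(y)\},\qquad\lambda^k_t(y)=kP(D^k_t(y)).$$

Given Borel functions $\lambda_t(y_{[t]})\in[0,\infty]$ for $2\le t\le T-1$, we define a filtration $\mathcal H^\lambda$. Put $\lambda_1=\infty$. Let $\tau$ be the first $t\le T-1$ with $\lambda_t(\xi_{[t]})<\infty$, and put $\tau=T$ if there is none.

On $\{\tau<T\}$, draw $S$ so that $S-1$ is Poisson with mean $\lambda_\tau(\xi_{[\tau]})$. Draw $S-1$ further paths from $P(\cdot\,|\,\xi_{[\tau]})$. Given $\xi_{[\tau]}$, all these draws are independent of each other and of $\xi$. Let $\Lambda$ be the empirical measure of these paths together with $\xi$. The field $\mathcal H^\lambda_t$ is generated by $\xi_{[t]}$ and, from stage $\tau<T$ on, by $\Lambda$.

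Thus, at stage $\tau$, the decision maker receives an unordered list of $S$ futures, one of which will occur.

**Theorem 2** *Assume (7). For $2\le t\le T-2$, let the conditional law of $\xi_{t+1}$ given $\xi_{[t]}$ be almost surely nonatomic. For $2\le t\le T-1$, let $\lambda^k_t\to\lambda_t$ in $P$-probability, as functions with values in $[0,\infty]$. Then, almost surely,*
$$\mathbf d_r\big(\hat\xi,(\xi,\mathcal H^\lambda)\big)\to0,$$
*and $v(\hat\xi)\to v(\xi,\mathcal H^\lambda)$ for every program satisfying (B1)–(B3).*

For $T=3$ the condition on atoms is void. The downward bias of sampled optimal values is classical (Mak et al. 1999). Poisson formulas for plug-in estimates with bounded cell counts occur in entropy estimation (Paninski 2003). Theorem 2 identifies the entire limiting information structure. Its proof needs a deletion estimate.

**Proposition 4** *There are constants $c_t$ such that deleting one of the $n\ge2$ members of a node at stage $t$ changes its state by at most $c_t/n$.*

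*Proof* Put $c_T=0$ and $c_t=c_{t+1}+\operatorname{diam}Z_{t+1}$, and use backward induction. Removing the atom of the deleted path from $\hat K_t$ and renormalizing costs at most $\operatorname{diam}Z_{t+1}/n$. Let the child containing that path have $n'\le n$ members. Updating its state moves mass $(n'-1)/(n-1)$ by at most $c_{t+1}/n'$, which costs at most $c_{t+1}/n$. □

*Proof of Theorem 2* We first describe the states of the limit. Let $\Psi_t(y^1,\dots,y^s)$ be the state of a stage-$t$ node with value $y^1_t$ whose members continue along $y^1,\dots,y^s$. If the $y^j_{t+1}$ are pairwise distinct, or if $t=T-1$, then
$$\Psi_t(y^1,\dots,y^s)=\Big(\iota(y^1_t),\frac1s\sum_j\delta_{\omega_{t+1}(y^j)}\Big).$$
Here $\omega_T(y)=\iota(y_T)$ and $\omega_t(y)=(\iota(y_t),\delta_{\omega_{t+1}(y)})$. Hence $\Psi_t$ is continuous at such lists.

Define kernels backward, starting with $R_T(y)=\delta_{\iota(y_T)}$. For $t<T$ put
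$$K^\lambda_t(y)=\mathbb E[R_{t+1}(\xi)\,|\,\xi_{[t]}=y_{[t]}].$$
If $\lambda_t(y)=\infty$, let $R_t(y)$ be the point mass at $(\iota(y_t),K^\lambda_t(y))$. Otherwise let $R_t(y)$ be the law of $\Psi_t$ applied to $1+\mathrm{Poisson}(\lambda_t(y))$ independent paths from $P(\cdot\,|\,y_{[t]})$.

On $\{\tau=t<T\}$, exchangeability shows that $\xi$ has conditional law $\Lambda$ given $\mathcal H^\lambda_t$. All later information comes from $\xi$, so the state $z_t$ is $\Psi_t$ of the list. On $\{\tau>t\}$, only $\xi_{[t]}$ is known at stage $t$. Backward induction now shows that, on $\{\tau\ge t\}$, the state $z_t$ of $(\xi,\mathcal H^\lambda)$ has conditional law $R_t(\xi)$ given $\xi_{[t]}$. In particular, $R_1=\delta_{z_1}$.

Let $R^k_t(y)$ be the law of $\hat z^1_t$ given $\xi^1\in D^k_t(y)$. We claim that
$$W(R^k_t,R_t)\to0\quad\text{in }P\text{-probability}.\tag{8}$$
For $t=T$ this follows from (7). Assume it for $t+1$.

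For every bounded Borel function $\psi$ of the path,
$$\mathbb E[\psi(\xi)\,|\,q^k_{[t]}(\xi)]\to\mathbb E[\psi(\xi)\,|\,\xi_{[t]}]\quad\text{in }L_1.\tag{9}$$
Indeed, the tower property reduces this to functions of $\xi_{[t]}$. For continuous ones, compare with $\psi(q^k_{[t]}(\xi))$ and use (7). The general case follows by density in $L_1$.

Write $D=D^k_t(y)$ and $C=C_t(1)$. For $\phi\in\bigcup_m\Phi_{t,m}$ put $F=\hat K_t(C)\phi$. Given $\xi^1\in D$ and the set $C$, the members of $C$ are independent with law $P(\cdot|D)$. By symmetry,
$$\mathbb E[F\,|\,\xi^1\in D]=\mathbb E[\phi(\hat z^1_{t+1})\,|\,\xi^1\in D]=\mathbb E[R^k_{t+1}(\xi)\phi\,|\,\xi\in D].\tag{10}$$
By (9) and the induction hypothesis, this function of $y$ converges in $L_1(P)$ to $K^\lambda_t(y)\phi$.

Next apply (6) under the condition $\xi^1\in D$. Let $F_i$ be the same statistic for the cell $D$ with path $i$ omitted, and put $F_i=0$ if no path remains. By Proposition 4, $|F-F_i|\le c_t1_{\{i\in C\}}/|C|$. Since $|C|-1$ is binomial with parameters $k-1$ and $P(D)$,
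$$\operatorname{Var}(F\,|\,\xi^1\in D)\le c_t^2\,\mathbb E\big[|C|^{-1}\,\big|\,\xi^1\in D\big]\le c_t^2/\lambda^k_t(y).\tag{11}$$

Every subsequence has a further subsequence along which the following hold for almost every $y$:

- $\lambda^k_t(y)\to\lambda_t(y)$;
- the means (10) converge to $K_t^\lambda(y)\phi$ for all our $\phi$;
- the law of $q^k(\xi)$ given $\xi\in D^k_t(y)$ converges weakly to $P(\cdot\,|\,y_{[t]})$.

The last assertion follows from (7) and (9), applied to a countable convergence-determining family of bounded continuous functions.

Fix such a $y$. If $\lambda_t(y)=\infty$, then (4), (10) and (11) give $R^k_t(y)\to R_t(y)$. If $\lambda_t(y)<\infty$, then $|C|-1$ converges in law to $\mathrm{Poisson}(\lambda_t(y))$. For each fixed size, the quantized members converge in law to independent paths from $P(\cdot\,|\,y_{[t]})$. By the assumption on atoms, $\Psi_t$ is almost surely continuous at this limiting list. The continuous mapping theorem again gives $R^k_t(y)\to R_t(y)$. This proves (8).

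For $t=1$, (8) says that $\mathbb E\rho_1(\hat z_1,z_1)\to0$. By Proposition 4, replacing one path changes this distance by at most $2c_1/k$. Hence (5) and the Borel–Cantelli lemma give almost sure convergence. The growth bound in (7) and the strong law give uniform integrability. We conclude by (3) and Proposition 1. □

### 3.4 Cubic Grids

Suppose that $(\xi_2,\dots,\xi_{T-1})$ has a Lebesgue density, and let $f_t$ be the density of $(\xi_2,\dots,\xi_t)$. Partition $\mathbb R^d$ into a grid of cubes of edge $\Delta=\Delta(k)\to0$. Let $q^k$ replace each $y_t$ by a fixed point of $\Xi_t$ in its cube.

For $2\le t\le T-1$ and $\theta\in[0,\infty]$, we say that the grids have *type* $(t,\theta)$ if, for $s\le T-1$,
$$k\Delta^{d(s-1)}\to\theta_s:=\begin{cases}\infty,&s<t,\\ \theta,&s=t,\\0,&s>t.\end{cases}$$
Put $V_t(\theta)=v(\xi,\mathcal H^\lambda)$ with $\lambda_s=\theta_sf_s$. Then $V_{T-1}(\infty)=v(\xi)$. The number $\underline v=V_2(0)$ is the value of the two-stage relaxation, in which the whole path is known at stage 2.

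**Corollary 1** *Assume (B1)–(B3) and the density condition above. Every sequence of grids has a subsequence of some type. For type $(t,\theta)$ we have $v(\hat\xi)\to V_t(\theta)$ almost surely. Every type occurs, and the set of these limits is exactly $[\underline v,v(\xi)]$.*

*Proof* Pass to a subsequence along which all $k\Delta^{d(s-1)}$ converge in $[0,\infty]$. A finite limit forces all later limits to vanish, so the subsequence has a type. All types are obtained by setting $k\Delta^{d(t-1)}$ equal to a positive constant, to $\log k$, or to $1/\log k$.

Cell averages of $f_s$ converge to $f_s$ in $L_1$, and $0<f_s<\infty$ holds $P$-almost surely. Hence $\lambda^k_s\to\theta_sf_s$ in probability, and Theorem 2 applies.

We have $V_t(\theta)\le v(\xi)$ because $\mathcal H^\lambda$ enlarges the natural filtration. Conditioning a feasible decision on $\xi$ preserves the constraints and the cost, so $V_t(\theta)\ge\underline v$.

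Finally, let $\theta^{(j)}\in(0,\infty)$ converge to $\theta\in[0,\infty]$, and define $\Delta_j$ by $k_j\Delta_j^{d(t-1)}=\theta^{(j)}$. If $k_j$ grows fast enough, these grids have type $(t,\theta)$, and $|v(\hat\xi)-V_t(\theta^{(j)})|\le1/j$ holds with probability at least $1/2$. Hence $V_t(\theta^{(j)})\to V_t(\theta)$. So $V_t$ is continuous on $[0,\infty]$. Since $V_t(\infty)=V_{t+1}(0)$ for $t<T-1$, every intermediate value is attained. □

If finite partitions are required, the cubes outside a growing ball may be merged into one cell, represented by a point of nearly minimal norm. This changes neither (7) nor the limits $\lambda_s$.

## 4 Application to Tree Construction by Scenario Reduction

We recall the forward construction of Heitsch and Römisch (2011, algorithm 4).

**Algorithm 1** *Start with $\mathcal C_1=\{I\}$. For $t=2,\dots,T$, choose a set $J_t\subseteq I$ that meets every node of $\mathcal C_{t-1}$. Put $\hat\xi^i_t=\xi^j_t$, where $j\in J_t\cap C_{t-1}(i)$ minimizes $|\xi^i_t-\xi^j_t|$.*

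Throughout, ties are broken by the smallest index. We call a set *admissible* if it meets every node of $\mathcal C_{t-1}$. Its error is
$$g_t(J)=\Big(\frac1k\sum_i\ \min_{j\in J\cap C_{t-1}(i)}|\xi^i_t-\xi^j_t|^r\Big)^{1/r},$$
and $\mathrm{err}^r=\sum_tg_t(J_t)^r$. Given a tolerance $\varepsilon_t$, we run the two usual heuristics across all nodes of the stage at once.

- *Forward selection* starts with the best single index in each node. It repeatedly adds the index that lowers $g_t$ most, until $g_t\le\varepsilon_t$.
- *Backward reduction* starts with $I$. It repeatedly makes the admissible deletion that raises $g_t$ least, as long as $g_t\le\varepsilon_t$ is preserved.

The next proof adapts the analysis of greedy quantization by Luschgy and Pagès (2015) and the reverse greedy argument of Chrobak et al. (2006).

**Proposition 5** *Let $\xi\in L_p$ for some $p>r$. There is a constant $c$ such that, almost surely for all large $k$, both heuristics satisfy*
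$$N_t\le|J_t|\le c\,N_{t-1}\,\varepsilon_t^{-d}\qquad(0<\varepsilon_t\le1).$$

*Proof* Write $N=N_{t-1}$, $g=g_t$ and $\varepsilon=\varepsilon_t$. By Graf and Luschgy (2000, corollary 6.7), a law on $\mathbb R^d$ can be quantized by $n$ points with $L_r$-error at most $a'n^{-1/d}$. The constant $a'$ depends only on $d$, $r$, $p$ and a bound on the $p$th moment. By the strong law, one constant serves the empirical laws of $\xi_t$ for all large $k$.

For each node and each Voronoi cell of these points that it meets, select the member in that cell nearest to the center. With $a=2a'$, this gives admissible sets $J^n$ satisfying
$$|J^n|\le nN,\qquad g(J^n)\le an^{-1/d}.\tag{12}$$

Forward selection starts with $g\le a$. Consider the steps that begin with $g^r\in(u,2u]$, where $u=2^l\varepsilon^r<a^r$ and $l\ge0$. Put $n=\lceil(2a^r/u)^{d/r}\rceil$. Adding all of $J^n$ would lower $g^r$ by at least $u/2$. This gain is at most the sum of the gains from adding its elements singly. So each such step gains at least $u/(2nN)$, and there are at most $2nN$ such steps. Summing over $l$ gives $O(N\varepsilon^{-d})$.

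For backward reduction, ignore the stopping rule and let $e_m$ be the error when the current set $J$ has $m$ elements. Thus $e_k=0$. For $m\ge2N$ put $n=\lfloor m/(2N)\rfloor$ and $a_m=a(4N/m)^{1/d}$, so that $g(J^n)\le a_m$.

For each element of $J^n$ take a nearest element of $J$ in the same node. The resulting set $Q\subseteq J$ is admissible and has at most $m/2$ elements. The triangle and Minkowski inequalities give $g(Q)\le e_m+2a_m$.

For each path, at most one single deletion from $J\setminus Q$ increases its distance, and then at most to its distance from $Q$. Hence the costs of these deletions sum to at most $g(Q)^r-e_m^r$, and
$$e_{m-1}^r\le e_m^r+\frac2m\big((e_m+2a_m)^r-e_m^r\big).$$
If $e_m\le a_m$, this gives $e_{m-1}\le3a_m$. Otherwise the mean value theorem gives $e_{m-1}\le e_m+4\cdot3^{r-1}a_m/m$. Since $a_m$ decreases in $m$,
$$e_{m-1}\le3a_m+4\cdot3^{r-1}\sum_{l\ge m}\frac{a_l}l\le c'(N/m)^{1/d}.$$
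The heuristic can therefore stop at size $m$ only if $m<2N$ or $m<N(c'/\varepsilon)^d$. □

**Theorem 3** *Consider the trees produced by Algorithm 1.*

*(a) With probability one, (ii) and (iii) of Theorem 1 hold for every choice of the sets $J_t$ with $\mathrm{err}\to0$ and $N_{T-1}/k\to0$. The choice may depend on the entire sample and on the program.*

*In (b) and (c), let either heuristic be used with deterministic tolerances $0<\varepsilon_t=\varepsilon_t(k)\to0$, $t=2,\dots,T$.*

*(b) If $\xi\in L_p$ for some $p>r$ and*
$$k\prod_{t=2}^{T-1}\varepsilon_t^{\,d}\to\infty,\tag{13}$$
*then (ii) and (iii) of Theorem 1 hold almost surely.*

*(c) If $(\xi_2,\dots,\xi_{T-1})$ has a density, (N) holds and (13) fails, then almost surely $w(\hat\xi)$ does not converge to $w(\xi)$.*

*Proof* For (a) we use sample compression, as Hanneke et al. (2021) do for nearest-neighbor rules. Removing unused indices from the sets $J_s$ does not change the tree, so we may assume $|J_s|=N_s$. The partition $\mathcal C_t$ is determined by $(J_2,\dots,J_t)$ and the histories up to $t$.

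Give this tuple the weight $\prod_{s=2}^t\big(k\binom k{|J_s|}\big)^{-1}$. The weights sum to at most one. Let $e^{-\ell_t(\mathcal C)}$ be the total weight of the tuples producing $\mathcal C$. For this code,
$$\ell\le\sum_{s=2}^{T-1}\Big(\log k+N_s\log\frac{ek}{N_s}\Big)=o(k),$$
and Theorem 1 applies.

For (b), Proposition 5 gives $N_{T-1}\le c^{T-2}\prod_{t=2}^{T-1}\varepsilon_t^{-d}=o(k)$. Now use (a).

For (c), pass to a subsequence along which the expression in (13) is bounded. Put $\bar d=d(T-2)$, and choose $A$ with $TA^{-r}\le1/4$. By Markov's inequality, at least $3k/4$ paths satisfy $|\xi^i_t-\hat\xi^i_t|\le A\varepsilon_t$ for all $t\ge2$. Call these paths *accurate*.

Partition the space of $(\xi_2,\dots,\xi_{T-1})$ into half-open boxes with edge $A\varepsilon_t$ in the coordinates of stage $t$. The accurate members of one node of $\mathcal C_{T-1}$ meet at most $3^{\bar d}$ boxes.

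The boxes have volume $O(1/k)$, and the box averages of the density converge in $L_1$. Hence $k$ times the probability of the box containing $\xi^1$ is bounded in probability. So is the number of paths in that box. Thus, for some $M$, the expected number of paths lying in boxes with at most $M$ paths is at least $2k/3$ for large $k$. Replacing one path changes this number by at most $2M$. By (5), it is almost surely at least $k/2$ for large $k$.

At least $k/4$ accurate paths therefore lie in such boxes, and they occupy at least $k/(4M)$ boxes. It follows that
$$N_{T-1}\ge k/(4M3^{\bar d}).$$
Both heuristics produce $\mathcal G_t$-measurable partitions, so we may take $\ell=0$. The implication (iv)⇒(i) of Theorem 1 completes the proof. □

For a process with a density and a moment of order above $r$, a common tolerance $\varepsilon\to0$ thus gives convergence exactly when $\varepsilon\,k^{1/(d(T-2))}\to\infty$.

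## 5 A Three-Stage Example

Let $T=3$ and $d=1$. Let $\xi_2$ be uniform on $[0,1]$, and let $\xi_3$ be an independent fair sign. Then $w(\xi)=1$, and the two-stage relaxation has value $0$.

A list of $s$ signs with sum $\Sigma_s$ has optimal cost $1-|\Sigma_s|/s$. For grids with $k\Delta\to\theta\in(0,\infty)$, Corollary 1 gives, almost surely,
$$w(\hat\xi)\to1-\frac1\theta\,\mathbb E|\Sigma_\Pi|=1-e^{-\theta}\big(I_0(\theta)+I_1(\theta)\big).$$
Here $\Pi$ is Poisson with mean $\theta$, and the $I_j$ are the modified Bessel functions. The last equality follows from $\mathbb P(\Sigma_\Pi=j)=e^{-\theta}I_{|j|}(\theta)$ and $2jI_j=\theta(I_{j-1}-I_{j+1})$. With ten paths per cell on average, the limit is about $0.75$. The optimal value is then underestimated by a quarter, however large the sample is.

The example also shows that the look-ahead condition in Theorem 1 cannot be omitted. Take grids with $k\Delta\to\infty$, and split each second-stage node according to the sign of $\xi_3$, using two nearby node values. Then $\mathrm{err}\to0$ and $N_2/k\to0$, but $w(\hat\xi)=0$ for every $k$.

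## References

B. Acciaio and S. Hou. Convergence of adapted empirical measures on $\mathbb R^d$. *Annals of Applied Probability*, 34:4799–4835, 2024.

J. Backhoff, D. Bartl, M. Beiglböck, and J. Wiesel. Estimating processes in adapted Wasserstein distance. *Annals of Applied Probability*, 32:529–550, 2022.

D. Bartl, M. Beiglböck, and G. Pammer. The Wasserstein space of stochastic processes. arXiv:2104.14245, 2021.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Chrobak, C. Kenyon, and N. Young. The reverse greedy algorithm for the metric k-median problem. *Information Processing Letters*, 97:68–72, 2006.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss. Universal Bayes consistency in metric spaces. *Annals of Statistics*, 49:2129–2150, 2021.

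H. Heitsch and W. Römisch. Scenario tree modeling for multistage stochastic programs. *Mathematical Programming*, 118:371–406, 2009.

H. Heitsch and W. Römisch. Scenario tree generation for multi-stage stochastic programs. In *Stochastic Optimization Methods in Finance and Energy*, chapter 14. Springer, 2011.

H. Heitsch, W. Römisch, and C. Strugarek. Stability of multistage stochastic programs. *SIAM Journal on Optimization*, 17:511–525, 2006.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

K. B. Kirui, G. Ch. Pflug, and A. Pichler. New algorithms and fast implementations to approximate stochastic processes. arXiv:2012.01185, 2020.

G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24:687–706, 1996.

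H. Luschgy and G. Pagès. Greedy vector quantization. *Journal of Approximation Theory*, 198:111–131, 2015.

W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24:47–56, 1999.

R. Mirmominov and J. Wiesel. Convergence of the adapted empirical measure for mixing observations. arXiv:2512.18838, 2025.

L. Paninski. Estimation of entropy and mutual information. *Neural Computation*, 15:1191–1253, 2003.

G. Ch. Pflug. Version-independence and nested distributions in multistage stochastic optimization. *SIAM Journal on Optimization*, 20:1406–1420, 2009.

G. Ch. Pflug and A. Pichler. A distance for multistage stochastic optimization models. *SIAM Journal on Optimization*, 22:1–23, 2012.

G. Ch. Pflug and A. Pichler. From empirical observations to tree models for stochastic optimization: convergence properties. *SIAM Journal on Optimization*, 26:1715–1740, 2016.
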